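# The Cost of Revenue Sharing in Public Wi-Fi Monetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Wi-Fi monetization model of Yu, Cheung, Gao, and Huang, a venue owner keeps its premium access revenue but shares its advertising revenue with an ad platform. We determine how much total revenue this arrangement can lose relative to an integrated firm. We allow arbitrary user valuations and a chain of $k$ platforms. Each platform retains at most a fraction $1-\epsilon$ of the payments that reach it, and the platforms announce their fractions in any fixed order, alone or in groups. Ties and multiple pure equilibria within a stage are resolved in favor of the larger advertising revenue. For every such timing, we find the exact worst-case efficiency as $\epsilon\to0$. First, if the platforms move one by one starting from the advertisers' side, it equals $1-\max_L\Pr[1\le \mathrm{Poi}(L)\le k]=e^{-k/e+o(k)}$, and no timing does better. Second, if they move simultaneously, it equals $(\sqrt2+o(1))2^{-k}$. Third, if any platform moves before one that is closer to the advertisers, it is zero. For the original model, with one platform and uniform valuations, the exact constants are $3/4$ under venue-specific sharing and $\sqrt3-1$ under uniform sharing.

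**Index Terms:** Wi-Fi advertising, revenue sharing, Stackelberg game, double marginalization, price of anarchy.

## I. Introduction

### A. Motivations

A venue owner (VO) can earn money from a public hotspot in two ways. It can charge mobile users (MUs) for *premium access*, or it can offer *advertising sponsored access* and sell the ad spaces to advertisers (ADs). Yu *et al.* [1] modeled this market as a Stackelberg game led by an ad platform, which retains a fraction of the ADs' payments. For uniformly distributed valuations, they showed that the platform retains at least two thirds.

Only one of the VO's two revenue streams is shared. The VO therefore steers more MUs to the premium access than an integrated firm would. A better contract between the platform and the VO could recover the resulting loss, but it could gain no more than that. The size of this loss is not determined in [1].

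The question is harder when the ADs' payments pass through several intermediaries, as they do in display advertising [2]. Percentage fees multiply, and they need not be fixed in the order in which the money flows. For example, the company that runs a hotspot's login page may set its fee before an upstream ad network does. We ask how much revenue is guaranteed to survive, and how the answer depends on who commits first.

### B. Contributions

We extend the game of [1] to $k$ platforms, each passing on at least a fraction $\epsilon$ of what it receives. The *efficiency* is the total equilibrium revenue of the platforms and the VO, divided by that of an integrated firm. Each stage plays its pure equilibrium with the largest advertising revenue (Assumption 1). Our results are as follows.

- *Exact Guarantee for Every Timing:* Suppose that no platform moves before one upstream of it. We give an explicit positive lower bound on the efficiency that needs no assumption on the valuations. It is tight as $\epsilon\to0$ (Proposition 4). For every other timing, we construct venues whose efficiency tends to zero as $\epsilon\to0$ (Proposition 5). These venues differ from those of [1] only in the valuation distribution.

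- *Best Timing:* Among the timings with a positive guarantee, one-by-one commitment is best and simultaneous commitment is worst (Proposition 6). With two platforms, the guarantee is about $0.413$ if the upstream one moves first, about $0.332$ if they move together, and $0$ if the downstream one moves first.

- *Effect of a Fee Cap:* For fixed $\epsilon$ and the best timing above, the worst-case efficiency is $s^{sk+o(k)}$, where $s=\max\{\epsilon,1/e\}$ (Proposition 7). A cap on each fee improves this exponential rate exactly when it is below $1-1/e\approx63\%$.

- *Exact Constants for the Original Model:* With one platform and uniform valuations, the guarantee is $3/4$ under VO-specific sharing and $\sqrt3-1$ under uniform sharing. Moreover, for $\epsilon\le1/8$, the single ratio $7/8$ earns the platform at least $7/8$ of its VO-specific revenue. All three constants are tight as $\epsilon\to0$ (Proposition 8).

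### C. Related Work

The loss from successive markups goes back to Spengler [3]. Perakis and Roels [4] quantified it for newsvendor supply chains under a failure-rate condition on demand. Balseiro *et al.* [2] characterized equilibria among tiers of advertising intermediaries. Bai *et al.* [5] bounded the loss of a principal who contracts with one intermediary.

The closest result is that of Dobzinski and Shaulker [6]. They proved that a buyer's take-it-or-leave-it offer achieves a tight $1-1/e$ fraction of the optimal welfare in bilateral trade. The case $k=1$ of Proposition 4 is essentially their theorem, with the premium revenue in the role of the seller's value. Our contribution there is the exact answer for every $k$ and every timing. The complement of our sequential constant also appears in an optimal stopping problem [7], which we do not use.

Babaioff *et al.* [8] studied two sellers of complements who set additive prices simultaneously, and showed that even the best equilibrium has no constant guarantee in their setting. Our treatment of a single stage adapts their symmetrization and monotonicity arguments and uses an ordinal potential [9].

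Uniform revenue sharing is examined numerically in [1]. In a model of on-demand matching, Hu and Zhou [10] proved a $3/4$ profit guarantee for a fixed commission under concave supply. Our $7/8$ is the sharp counterpart for the model of [1].

## II. System Model

### A. VO, MUs, and ADs

We first recall the market of [1]. There are $N$ MUs, each demanding $\lambda$ time segments on average. An MU with valuation $\theta$ loses $\beta\theta$ per segment by watching advertisements. Under the Wi-Fi price $p_f$, the fraction of MUs choosing the sponsored access is $\varphi=\Pr[\beta\theta<p_f]$. The premium revenue is then $\lambda Np_f(1-\varphi)$.

By [1, Sec. IV-A], the best advertising price collects a total of $G\varphi$ from the ADs. The constant $G>0$ depends on $N$, $\lambda$, and the advertising market, but not on $p_f$ or the distribution of $\theta$. We call this market a *standard venue*. Its valuation distribution is *regular* if the premium revenue is concave in $\varphi$.

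Our guarantees hold more generally. A *venue* is a compact set $\mathcal X\subset[0,\infty)^2$ containing a nonzero point. Each point $(R,A)$ is a premium revenue and a total advertising revenue that the VO can generate together. This allows for congestion, and for correlation among valuations, visits, and interests. Finitely many VOs facing the same sharing ratios act as one venue, whose set is the sum of their sets.

### B. Ad Platforms

The ADs' payments pass through platforms $1,\dots,k$ in this order and then reach the VO. Platform $i$ is *upstream* of platform $j$ if $i<j$. Fix $\epsilon\in(0,1)$. As in [1], platform $i$ chooses a sharing ratio $\delta_i\in[0,1-\epsilon]$. It passes on the fraction $s_i=1-\delta_i\in[\epsilon,1]$. The revenues are

$$\Pi_i=s_1\cdots s_{i-1}(1-s_i)A,\qquad \Pi^{\rm VO}=R+s_1\cdots s_kA .$$

### C. Multi-Stage Stackelberg Game

A *timing* partitions the platforms into Stages $1,\dots,T$, of sizes $n_1,\dots,n_T\ge1$. The platforms in a stage observe all earlier choices and move simultaneously. The VO sets its prices in Stage $T+1$, after which the MUs and ADs respond. The game of [1] has $k=T=1$.

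A stage is *plain* if none of its platforms has an upstream platform that moves later. A timing is *aligned* if all its stages are plain, and *inverted* otherwise.

Apart from positive constant factors in the payoffs, earlier choices affect a stage only through their product $y$, which we call its *input*. We drop these factors and apply backward induction for all inputs $y\in[0,1]$. The actual input of Stage 1 is $1$.

**Assumption 1.** *For every input, the VO chooses the optimal action with the largest $A$, and each stage of platforms plays a pure Nash equilibrium that leads to the largest $A$.*

An *equilibrium* is a strategy profile obtained in this way. For a lone decision maker, Assumption 1 only breaks ties. For a group, it selects among the group's equilibria, and our results for groups concern this selection.

The *response* $a_r(y)$ is the advertising revenue that results when Stage $r$ has input $y$. Its *threshold function* is

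$$m_r(x)=\big|\{y\in[0,1]:a_r(y)<x\}\big|,\qquad x>0,$$

where $|\cdot|$ is Lebesgue measure. For a non-decreasing response, $m_r(x)$ is the input needed to obtain advertising revenue $x$, capped at $1$.

### D. Efficiency

The platforms and the VO together earn $R+A$. We define the efficiency of an equilibrium as

$$\frac{R+A}{\mathrm{OPT}},\qquad \mathrm{OPT}=\max_{(R',A')\in\mathcal X}(R'+A').$$

No contract among the platforms and the VO can raise their total revenue above OPT. The payoffs of MUs and ADs are not counted.

## III. Stage $T+1$: VO's Pricing

For a non-decreasing function $h$ on $(0,1]$, write

$$a^h(y)=\big|\{x\in(0,1]:h(x)\le y\}\big|.$$

All proofs are given in the appendix.

**Proposition 1 (VO's response).**

*(i) For every venue, $a_{T+1}$ is non-decreasing and right-continuous. Let $(R,A)$ be the VO's choice at any input, and let $(R^\circ,A^\circ)$ be its choice at input $1$. Then $\mathrm{OPT}=R^\circ+A^\circ$ and*

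$$R=R^\circ+\int_A^{A^\circ}m_{T+1}(x)\,dx. \tag{1}$$

*(ii) Let $\mu:(0,1]\to(0,\infty)$ be continuous and non-decreasing, with $\mu(x)<\mu(1)$ for $x<1$. Measure money so that $G=1$. There is a standard venue with regular valuations for which $a_{T+1}=a^\mu$, $\mathrm{OPT}\ge1$, and the VO's choice always satisfies $R=\int_A^1\mu$.*

Equation (1) explains why a distribution-free guarantee is possible. If the VO needs a large share before it will show more advertisements, then its premium revenue must already be large.

## IV. Stages $T$ to $1$: Ad Platforms' Revenue Sharing

Consider a plain stage with $n$ platforms and input $y$, followed by a response $a$. Each platform's revenue is a positive factor that it does not control, multiplied by

$$(1-s_i)\,a(ys_1\cdots s_n). \tag{2}$$

Here we have renumbered the platforms within the stage. We describe the effect of this stage through the operator

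$$(H_nh)(x)=\left(\int_0^1h(xu^n)^{1/n}\,du\right)^{n}. \tag{3}$$

This operator preserves pointwise inequalities and commutes with rescaling of $x$.

**Proposition 2 (Effect of a plain stage).** *Let $a:[0,1]\to[0,\infty)$ be non-decreasing and right-continuous. For every $y$, game (2) has a pure Nash equilibrium whose advertising revenue $\hat a(y)$ is largest. The function $\hat a$ is non-decreasing and right-continuous. The threshold functions $m$ of $a$ and $\hat m$ of $\hat a$ satisfy*

$$m\ge H_n\hat m\qquad\text{and}\qquad m\ge\epsilon^n\hat m. \tag{4}$$

The next proposition shows that the first inequality in (4) cannot be improved. It also lets us construct examples one stage at a time.

**Proposition 3 (Prescribing the response).** *Let $h:(0,1]\to[\epsilon,\infty)$ be non-decreasing. If $a=a^{H_nh}$, then $\hat a=a^h$.*

For $n=1$, this reverses the classical passage from a supply curve $\mu(x)$ to the marginal outlay $(x\mu(x))'$. The additional point is that a group of $n$ platforms can be analyzed as one platform after taking $n$th roots of inputs and revenues.

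## V. Efficiency Analysis

Let $\mathbf 1_{x_0}$ be the indicator function of $(x_0,\infty)$, and define

$$\rho(n_1,\dots,n_T)=\inf_{0<x_0<1}\left\{x_0+\int_0^1\big(H_{n_T}\cdots H_{n_1}\mathbf 1_{x_0}\big)(x)\,dx\right\}. \tag{5}$$

The next two propositions are our main results. Together they cover every timing.

**Proposition 4 (Aligned timings).** *Fix an aligned timing.*

*(i) For every $\epsilon$, every venue has an equilibrium, and every equilibrium has efficiency at least $\rho(n_1,\dots,n_T)$.*

*(ii) For every $\xi>0$ and all sufficiently small $\epsilon$, some standard venue with regular valuations has efficiency at most $\rho(n_1,\dots,n_T)+\xi$ in every equilibrium.*

**Proposition 5 (Inverted timings).** *Fix an inverted timing and $x_0\in(0,1)$, and let $\epsilon\le e^{1-1/x_0}$. There is a standard venue with regular valuations that has an equilibrium and has efficiency at most $2x_0$ in every equilibrium.*

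The difference between the two cases has a simple source. In an aligned timing, a platform that lowers its fee is rewarded with a larger advertising revenue. In an inverted timing, an upstream platform can answer the lower fee by raising its own. In our example, this answer absorbs all the growth before it reaches the downstream platform, which therefore has no reason to lower its fee.

## VI. Impact of System Parameters

### A. Number and Grouping of Platforms

Let $\rho_k^{\rm seq}=\rho(1,\dots,1)$ be the guarantee of the *sequential* timing, in which platform $i$ moves in Stage $i$. Let $\rho_k^{\rm sim}=\rho(k)$ be that of the *simultaneous* timing.

**Proposition 6 (Best and worst aligned timings).**

*(i) With $L=(k!)^{1/k}$,*

$$\rho_k^{\rm seq}=1-e^{-L}\sum_{j=1}^k\frac{L^j}{j!}\ \sim\ \frac{e}{e-1}\,(2\pi k)^{-1/(2e)}\,e^{-k/e}\quad(k\to\infty).$$

*(ii) With $v>0$ defined by $\int_0^v\frac{ku^{k-1}}{1+u}\,du=1$,*

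$$\rho_k^{\rm sim}=\Big(\frac{v}{1+v}\Big)^k\ \sim\ \sqrt2\cdot2^{-k}\quad(k\to\infty).$$

*(iii) Merging two consecutive stages never increases $\rho$. Hence every aligned timing of $k$ platforms satisfies $\rho_k^{\rm sim}\le\rho(n_1,\dots,n_T)\le\rho_k^{\rm seq}$.*

In a long chain, each added platform multiplies the guarantee by about $e^{-1/e}\approx0.692$ under the sequential timing, and by about $1/2$ under the simultaneous timing.

### B. Fee Cap

In [1], $\epsilon$ is a small technical constant. A larger $\epsilon$ can be read as a regulatory cap of $1-\epsilon$ on each fee. Let $\rho_k^{\rm seq}(\epsilon)$ be the infimum of the efficiency over all venues, under the sequential timing and a fixed $\epsilon$.

**Proposition 7 (Fee cap $1-\epsilon$).** *For every $\epsilon\in(0,1)$,*

$$\lim_{k\to\infty}\rho_k^{\rm seq}(\epsilon)^{1/k}=s^s,\qquad s=\max\{\epsilon,1/e\}.$$

For example, a $70\%$ cap leaves the rate at $0.692$, while a $30\%$ cap raises it to $0.779$.

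### C. Uniform Valuations

We now return to the exact setting of [1], with one platform and finitely many standard venues, each with $\theta$ uniform on some interval $[0,\theta_{\max}]$. The platform chooses either one ratio per VO or a single ratio $\delta_U$ for all VOs.

**Proposition 8 (The original model).**

*(i) Under VO-specific sharing, the efficiency is at least $3/4$.*

*(ii) Under the platform's optimal uniform ratio, the efficiency is at least $\sqrt3-1$.*

*(iii) If $\epsilon\le1/8$, the ratio $\delta_U=7/8$ earns the platform at least $7/8$ of its VO-specific revenue at every venue.*

*All three constants are tight as $\epsilon\to0$. In (iii), this remains true if we compare only total revenues and let $\delta_U$ depend on the population of VOs.*

Thus no contract between the platform and the VOs can increase the total revenue of the VO-specific equilibrium in [1] by more than one third.

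## VII. Numerical Results

Table I evaluates the formulas of Proposition 6.

**Table I. Worst-case efficiency as $\epsilon\to0$**

| Timing | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| Sequential | 0.632 | 0.413 | 0.274 | 0.183 | 0.123 |
| Simultaneous | 0.632 | 0.332 | 0.169 | 0.085 | 0.043 |
| Any inverted timing | n/a | 0 | 0 | 0 | 0 |

**Observation 1.** *Timing can matter more than the length of the chain. Four sequential platforms have a better guarantee than three simultaneous ones.*

## VIII. Conclusion

We determined the worst-case revenue loss from advertising revenue sharing, as $\epsilon\to0$, for every chain length and every timing. The limiting guarantee is positive exactly when no platform commits before one upstream of it. Our analysis assumes complete information, pure strategies, and the selection in Assumption 1. Other selections within a group, and the exact guarantee for fixed $k$ and $\epsilon$, remain to be studied.

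## Appendix

### A. Proof of Proposition 1

(i) The function $V(y)=\max_{(R',A')\in\mathcal X}(R'+yA')$ is finite and convex on $\mathbb R$. Its right derivative is the largest $A'$ among the maximizers, which is $a(y):=a_{T+1}(y)$. Hence $a$ is non-decreasing and right-continuous, and $\mathrm{OPT}=V(1)=R^\circ+A^\circ$.

Suppose $(R,A)$ is chosen at input $w$. By Fubini's theorem,

$$
\begin{aligned}
\int_A^{A^\circ}m_{T+1}&=\int_0^1\big(A^\circ-\max\{a(y),A\}\big)\,dy\\
&=A^\circ-wA-\big(V(1)-V(w)\big)=R-R^\circ .
\end{aligned}
$$

(ii) Let $P(x)=\frac1{1-x}\int_x^1\mu$ for $x\in[0,1)$, and let $P(1)=\mu(1)$. Then $P$ is positive and continuous. It is strictly increasing because $P'=(P-\mu)/(1-x)>0$ on $(0,1)$.

Set $\beta\theta=P(U)/(\lambda N)$, with $U$ uniform on $[0,1]$. The price $p_f=P(x)/(\lambda N)$ gives $\varphi=x$ and premium revenue $\int_x^1\mu$, which is concave in $x$. Prices outside this range are no better. The VO therefore maximizes $\int_x^1\mu+yx$, and the largest maximizer is $a^\mu(y)$. The choice $x=1$ shows that $\mathrm{OPT}\ge1$. ∎

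### B. Proof of Proposition 2

Call $z=ys_1\cdots s_n$ the *output* of a profile. Suppose $y>0$ and fix the other platforms' choices. Platform $i$ then chooses an output $\zeta\in[\epsilon c,c]$ to maximize $(c-\zeta)a(\zeta)$, where $c=z/s_i\le1$. For a platform with the largest $s_i$,

$$c\le y^{1/n}z^{1-1/n}, \tag{6}$$

with equality if the profile is symmetric.

*Step 1: Existence.* Define $\Phi(s)=a(y\prod_is_i)\prod_i(1-s_i)$. This function is upper semicontinuous, so it attains its maximum. Let $\bar s$ be the geometric mean of the $s_i$. Two applications of the AM–GM inequality give $\prod_i(1-s_i)\le(1-\bar s)^n$. Replacing each $s_i$ by $\bar s$ thus keeps the output and does not decrease $\Phi$.

If $\max\Phi>0$, every maximizer is a Nash equilibrium, since a profitable deviation would increase $\Phi$. If $\max\Phi=0$, then $a(ys')=0$ for all $s'\in[\epsilon,1)$. In that case $(1,\dots,1)$ is a Nash equilibrium.

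*Step 2: Limits of equilibria.* Let $s^\ell$ be a Nash equilibrium at input $y_\ell$, with advertising revenue $A_\ell$. Suppose $(y_\ell,s^\ell,A_\ell)\to(y,s,A_\infty)$, and let $z=y\prod_is_i$. Upper semicontinuity gives $a(z)\ge A_\infty$.

Fix $i$ and $\epsilon\le s'<s''\le1$. For large $\ell$, we have $y_\ell s''\prod_{j\ne i}s_j^\ell\ge ys'\prod_{j\ne i}s_j$. Deviating to $s''$ is unprofitable at $s^\ell$, so

$$(1-s_i)a(z)\ge\lim_\ell\,(1-s_i^\ell)A_\ell\ge(1-s'')\,a\Big(ys'\prod_{j\ne i}s_j\Big).$$

Letting $s''\downarrow s'$ shows that deviating to $s'$ is unprofitable at $s$. Deviating to $1$ earns nothing. Hence $s$ is a Nash equilibrium at $y$. By compactness, $\hat a(y)$ is attained and $\hat a$ is upper semicontinuous.

*Step 3: Monotonicity.* Let $y<y'$. We may assume $y>0$ and $\hat a(y)>0$, since otherwise $\hat a(y)\le\hat a(y')$ is immediate. Take a Nash equilibrium at $y$ with output $z$ and $a(z)=\hat a(y)$, and let $c$ be as in (6).

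At input $y'$, maximize $\Phi$ over the profiles with output at least $z$. The maximum is positive and is attained at a symmetric profile, with output $z'\ge z$. At this profile, no deviation to an output of at least $z$ is profitable. Each platform faces $c'=y'^{1/n}z'^{1-1/n}\ge c$.

Now consider a deviation to an output $\zeta\in[\epsilon c',z)$. Since $\zeta\in[\epsilon c,c]$, the equilibrium at $y$ gives $(c-\zeta)a(\zeta)\le(c-z)a(z)$. Adding $(c'-c)a(\zeta)\le(c'-c)a(z)$ yields

$$(c'-\zeta)a(\zeta)\le(c'-z)a(z).$$

So $\zeta$ is no better than the feasible deviation to $z$. The symmetric profile is therefore a Nash equilibrium, and $\hat a(y')\ge a(z')\ge\hat a(y)$. Together with Step 2, this also gives right-continuity.

*Step 4: The inequalities.* Put $\alpha(Z)=a(Z^n)^{1/n}$ and $\hat\alpha(Y)=\hat a(Y^n)^{1/n}$, and define

$$F(Y)=\max_{0\le Z\le Y}(Y-Z)\alpha(Z).$$

Suppose $F(Y)>0$, with maximizer $Z^*$. If $Z^*\ge\epsilon Y$, the symmetric profile $s_i=Z^*/Y$ maximizes $\Phi$ at input $Y^n$, so it is a Nash equilibrium. If $Z^*<\epsilon Y$, every profile has output above $(Z^*)^n$. In both cases, $\hat\alpha(Y)\ge\alpha(Z^*)$.

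For $Y'<Y$, we have $F(Y')\ge(Y'-Z^*)\alpha(Z^*)$. Hence

$$F(Y)-F(Y')\le(Y-Y')\,\hat\alpha(Y).$$

This also holds when $F(Y)=0$. Summing over finer and finer partitions of $[0,Y]$ gives $F(Y)\le\int_0^Y\hat\alpha$.

Fix $x>0$. If $m(x)=1$, both inequalities in (4) are trivial at $x$. Otherwise, right-continuity gives $a(m(x))\ge x$. Let $X=x^{1/n}$, $Z=m(x)^{1/n}$, and $Y=\hat m(x)^{1/n}$. Then $(Y-Z)X\le F(Y)$, so

$$XZ\ge\int_0^Y(X-\hat\alpha)=\int_0^X\big|\{Y'\in[0,1]:\hat\alpha(Y')<u\}\big|\,du=\int_0^X\hat m(u^n)^{1/n}\,du.$$

Dividing by $X$ and taking $n$th powers gives $m(x)\ge(H_n\hat m)(x)$. Finally, $\hat a(y)\ge a(\epsilon^ny)$ for all $y$, which implies $\hat m(x)\le m(x)/\epsilon^n$. ∎

### C. Proof of Proposition 3

We first record a necessary condition for a best response. Let $\mu\ge\epsilon$ be continuous and non-decreasing. Suppose that $z$ maximizes $(c-\zeta)a^\mu(\zeta)$ over $[\epsilon c,c]$, where $c\le1$, and that $x=a^\mu(z)>0$.

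Then $z\ge\mu(x)$. For each $x'\in(0,x]$, the output $\mu(x')$ is feasible and yields advertising revenue at least $x'$. Hence $z=\mu(x)$ and $(c-\mu(x))x\ge(c-\mu(x'))x'$. Letting $x'\uparrow x$, we obtain

$$z=\mu(x),\qquad c\ge\frac{d^-}{dx}\big(x\mu(x)\big), \tag{7}$$

whenever this left derivative exists.

Now let $\mu=H_nh$ and $C(X)=\int_0^Xh(u^n)^{1/n}du$. Then $x\mu(x)=C(x^{1/n})^n$, and $\mu$ is continuous, non-decreasing, and at least $\epsilon$.

*Upper bound on $\hat a$.* Take a Nash equilibrium at $y$ with advertising revenue $x>0$. Applying (6) and (7) to a platform with the largest $s_i$ gives

$$y^{1/n}\mu(x)^{1-1/n}\ge c\ge h(x^-)^{1/n}\mu(x)^{1-1/n}.$$

Thus $h(x^-)\le y$, and so $x\le a^h(y)$.

*Lower bound on $\hat a$.* Let $Y=y^{1/n}$ and $X^*=a^h(y)^{1/n}$. We may assume $X^*>0$. The point $X^*$ maximizes $YX-C(X)$ on $[0,1]$. The number $Z^*=C(X^*)/X^*$ lies in $[\epsilon^{1/n},Y]\subseteq[\epsilon Y,Y]$. With $\alpha$ as in Appendix B, we have $\alpha(Z^*)\ge X^*$, and $Z\alpha(Z)\ge C(\alpha(Z))$ for every $Z$. Therefore

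$$(Y-Z)\alpha(Z)\le YX^*-C(X^*)\le(Y-Z^*)\alpha(Z^*).$$

So the symmetric profile $s_i=Z^*/Y$ maximizes $\Phi$. If this maximum is zero, then $Z^*=Y$ and the profile is $(1,\dots,1)$. In either case, it is a Nash equilibrium by Step 1 of Appendix B. Its advertising revenue is at least $a^h(y)$. ∎

### D. Proof of Proposition 4

(i) By Propositions 1 and 2, an equilibrium exists, every $a_r$ is non-decreasing, and $m_{r+1}\ge H_{n_r}m_r$. The equilibrium advertising revenue is $A=a_1(1)$, so $m_1\ge\mathbf 1_A$. Hence

$$m_{T+1}\ge H_{n_T}\cdots H_{n_1}\mathbf 1_A.$$

The right side vanishes on $(0,A]$. If $A^\circ=0$, then (1) shows that the efficiency is $1$. Otherwise, put $x_0=A/A^\circ$. Substituting into (1) and rescaling gives

$$R+A\ge R^\circ+A^\circ\left(x_0+\int_0^1H_{n_T}\cdots H_{n_1}\mathbf 1_{x_0}\right). \tag{8}$$

The term in parentheses is at most $1$, and it equals $1$ for $x_0\in\{0,1\}$. Writing $\rho=\rho(n_1,\dots,n_T)$, we conclude that $R+A\ge R^\circ+\rho A^\circ\ge\rho\cdot\mathrm{OPT}$.

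(ii) We use the following property of $H_n$. Suppose $h$ is non-decreasing, equals a positive constant on $(0,x_0]$, and exceeds it on $(x_0,1]$. Then $H_nh$ is continuous, equals the same constant on $(0,x_0]$, and is strictly increasing on $[x_0,1]$. This holds because $(H_nh)(X^n)^{1/n}=C(X)/X$ is a running average.

Fix $x_0\in(0,1)$, and let $h=\epsilon+\mathbf 1_{x_0}$ and $\mu=H_{n_T}\cdots H_{n_1}h$. By the property above, Proposition 1(ii) gives a venue with $a_{T+1}=a^\mu$. Applying Proposition 3 to Stages $T,\dots,1$ gives $a_1=a^h$. Hence $A=a^h(1)=x_0$, and the efficiency is at most $x_0+\int_{x_0}^1\mu$.

By dominated convergence, this bound tends to the expression inside the braces of (5) as $\epsilon\to0$. Choosing $x_0$ so that this expression is within $\xi/2$ of its infimum completes the proof. ∎

### E. Proof of Proposition 5

Let $t$ be the last stage that is not plain. Let $j$ be a platform in Stage $t$ that has an upstream platform moving later. Let $f$ be the most upstream platform that moves after Stage $t$. Then $f<j$. Moreover, $f$ belongs to Stage $t+1$, because that stage is plain.

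*Construction.* Put $w=e^{1-1/x_0}\ge\epsilon$, and define

$$h(x)=\begin{cases}w,&0<x\le x_0,\\[2pt] \dfrac{x_0}{x}\,e^{(x-1)/x_0},&x_0<x\le1.\end{cases}$$

This function is continuous and is strictly increasing on $[x_0,1]$. It satisfies $h(1)=x_0$ and

$$\big(xh(x)\big)'=\frac{xh(x)}{x_0}\qquad\text{for }x>x_0. \tag{9}$$

Let $\mu=H_{n_T}\cdots H_{n_{t+2}}h$, with $\mu=h$ if $t+1=T$. By the property in Appendix D, Proposition 1(ii) gives a venue for $\mu$. Since $\mu\le x_0$, we always have $R\le x_0$. The VO generates $A=0$ at inputs below $w$, and $A=x_0$ at input $w$.

All stages after $t$ are plain. Their strategies therefore exist by Proposition 2, and $a_{t+2}=a^h$ by Proposition 3.

*Stage $t+1$.* We need two facts about this stage.

(a) At every input, $s_fA\le x_0$. This is clear if $A\le x_0$. If $A>x_0$, then (7) and (9), applied to platform $f$, give $s_f=h(A)/c\le x_0/A$.

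(b) At input $w$, all remaining platforms choose $s_i=1$, and $A=x_0$. Indeed, $(1,\dots,1)$ is a Nash equilibrium of Stage $t+1$ with $A=x_0$, because any deviation leads to $A=0$. The selected equilibrium therefore has $A>0$. This requires the whole input $w$ to reach the VO.

*Stage $t$.* Fix the other choices in this stage. Platform $j$ chooses an output $z\in[\epsilon c,c]$, where $c\le1$. Its revenue is proportional to $(c-z)B(z)$, where $B(z)$ is $A$ times the product of $s_i$ over the platforms $i<j$ that move later. This product includes $s_f$.

By (a), $B(z)\le x_0$ for all $z$. By (b), $B(w)=x_0$. So if $z>w$, deviating to the output $w$ is feasible and strictly profitable. Every Nash equilibrium of Stage $t$, at every input, thus has output at most $w$ and $A\le x_0$. Since $R\le x_0$ and $\mathrm{OPT}\ge1$, the efficiency is at most $2x_0$.

*Existence.* We proceed through Stages $r=t,t-1,\dots,1$. At an input $y<w$, every profile gives $A=0$ and is a Nash equilibrium. At an input $y\ge w$, let one platform choose $w/y$ and let the others choose $1$. When $r=t$, we take platform $j$ to be this one.

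By (b) and induction, all later platforms then choose $1$, and $A=x_0$. Any downward deviation gives $A=0$. An upward deviation lowers the chosen platform's fee, and it cannot raise $A$ times the later upstream fractions above $x_0$. The profile is therefore a Nash equilibrium. No Nash equilibrium of the stage has $A>x_0$, so Assumption 1 holds. ∎

### F. Proof of Proposition 6

(i) Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and write $x_0=e^{-L}$. By (3), $(H_1^j\mathbf 1_{x_0})(x)=\Pr[xU_1\cdots U_j>x_0]$. The variables $-\ln U_i$ are the gaps of a unit-rate Poisson process, so

$$\int_0^1H_1^j\mathbf 1_{x_0}=\Pr[U_1\cdots U_{j+1}>e^{-L}]=\Pr[\mathrm{Poi}(L)\ge j+1]. \tag{10}$$

The expression in (5) thus equals $1-\Pr[1\le\mathrm{Poi}(L)\le k]$. Its derivative in $L$ is $e^{-L}(L^k/k!-1)$, so it is minimized at $L=(k!)^{1/k}$. At this point,

$$\rho_k^{\rm seq}=e^{-L}\sum_{j\ge0}\frac{k!\,L^j}{(k+j)!}.$$

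Stirling's formula gives $L=k/e+\ln(2\pi k)/(2e)+o(1)$. The $j$th term of the sum is at most $(L/k)^j$ and tends to $e^{-j}$. The sum therefore tends to $e/(e-1)$.

(ii) For $x>x_0$, we have $(H_k\mathbf 1_{x_0})(x)=(1-(x_0/x)^{1/k})^k$. Substitute $x_0=(1+v)^{-k}$ and $x=x_0(1+u)^k$. The expression in (5) becomes

$$\frac{1+\int_0^v\frac{ku^k}{1+u}du}{(1+v)^k}=\frac{1+v^k-I(v)}{(1+v)^k},\qquad I(v)=\int_0^v\frac{ku^{k-1}}{1+u}\,du.$$

Its derivative in $v$ is $k(1+v)^{-k-1}(I(v)-1)$. So the minimum occurs where $I(v)=1$, and it equals $(v/(1+v))^k$.

For the asymptotics, write $I(v)=\int_0^{v^k}(1+r^{1/k})^{-1}dr$. The integrand is bounded by $1$ and tends to $1/2$ for every $r>0$. Hence the solution of $I(v)=1$ satisfies $v^k\to2$. Thus $1/v=1-(\ln2)/k+o(1/k)$, and $(1+1/v)^{-k}\sim\sqrt2\cdot2^{-k}$.

(iii) For a function $m$, let $\psi(u)=m(e^u)$. Let $\tau$ and $\tau'$ be independent standard exponential variables. Then

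$$(H_nm)(e^u)=\big(\mathbb E\,\psi(u-n\tau)^{1/n}\big)^n.$$

By Prékopa's theorem [11], integrating a jointly log-concave function over one variable gives a log-concave function. Hence $H_n$ preserves log-concavity of $\psi$. Since $\psi$ is log-concave for $m=\mathbf 1_{x_0}$, it is log-concave for every $m$ obtained from $\mathbf 1_{x_0}$ by applying these operators.

Take such an $m$, and let $\nu=n+n'$ and $W=\mathbb E\,\psi(u-\nu\tau)^{1/\nu}$. Log-concavity gives

$$\psi(u-n\tau-n'\tau')\ge\psi(u-\nu\tau)^{n/\nu}\,\psi(u-\nu\tau')^{n'/\nu}.$$

Taking $n$th roots, averaging over $\tau$, and taking $n$th powers gives $(H_nm)(e^{u-n'\tau'})\ge W^n\psi(u-\nu\tau')^{n'/\nu}$. Doing the same with $n'$ and $\tau'$ gives

$$(H_{n'}H_nm)(e^u)\ge W^{n+n'}=(H_{n+n'}m)(e^u).$$

The remaining operators in (5) preserve this inequality. ∎

### G. Proof of Proposition 7

*Lower bound.* For $\epsilon\le1/e$, Propositions 4 and 6 give the bound. Let $\epsilon>1/e$, $M=k\ln(1/\epsilon)<k$, and $j=\lfloor M\rfloor$. Use the first inequality in (4) for Stages $1,\dots,j$, and the second for the remaining stages. This gives $m_{k+1}\ge\epsilon^{k-j}H_1^j\mathbf 1_A$.

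We may assume $A^\circ>0$. Arguing as for (8) and using (10), the efficiency is at least

$$e^{-L}+\epsilon^{k-j}\Pr[\mathrm{Poi}(L)\ge j+1],\qquad e^{-L}=A/A^\circ.$$

When $A=0$, we read the probability as $1$. If $L\le\epsilon M$, the first term is at least $\epsilon^{\epsilon k}$. Otherwise, the second term is at least

$$\epsilon^{k-j}\Pr[\mathrm{Poi}(\epsilon M)=j+1]=\epsilon^{\epsilon k+1}\Pr[\mathrm{Poi}(M)=j+1].$$

By Stirling's formula, the last probability is asymptotic to $(2\pi M)^{-1/2}$. Taking $k$th roots gives the lower bound $\epsilon^\epsilon$.

*Upper bound.* Let $q=s/(1-s)$. Suppose a lone platform with input $y>0$ faces the response $\min\{1,(z/c)^q\}$, for some constant $c>0$. The function $(1-u)u^q$ increases on $[0,s]$ and decreases on $[s,1]$. The platform therefore passes on the fraction $\max\{\epsilon,\min\{s,c/y\}\}$, and the resulting response is $\min\{1,(sy/c)^q\}$. This has the same form, with $c$ replaced by $c/s$.

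Apply Proposition 1(ii) with $\mu(x)=s^{sk}x^{1/q}$. The VO's response has the above form with $c=s^{sk}$. After $k$ stages, we obtain $A=(s^k/s^{sk})^q=s^{sk}$. Also $R\le s^{sk}$ and $\mathrm{OPT}\ge1$. Hence $\rho_k^{\rm seq}(\epsilon)\le2s^{sk}$. ∎

### H. Proof of Proposition 8

For each venue, let $t=G/(\lambda N\beta\theta_{\max})$. This is the reciprocal of the equilibrium indicator in [1]. Any positive pair $(G,t)$ can be obtained by adjusting the venue's parameters.

We have $R=G\varphi(1-\varphi)/t$ and $A=G\varphi$. A VO that receives the fraction $y=1-\delta$ therefore chooses $\varphi=\min\{1,(1+ty)/2\}$. The platform's revenue $G(1-y)\varphi$ is concave in $y$. Its right derivative is $GD$, where

$$D=\begin{cases}(1+t)/2-2\varphi,&\varphi<1,\\-1,&\varphi=1.\end{cases}$$

An optimal $y$ is below $1$, so the right derivative of the platform's objective is non-positive there. Let $O=\mathrm{OPT}/G$. Then $O=1$ for $t\ge1$, and $O=(1+t)^2/(4t)\ge1$ for $t\le1$.

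(i) If $\varphi=1$, there is no loss. Otherwise, $D\le0$ gives $(1+t)/4\le\varphi\le(1+t)/2$. Hence

$$\frac{R+A}{G}=\frac{\varphi(1+t-\varphi)}{t}\ge\frac{3(1+t)^2}{16t}\ge\frac34\,O.$$

For $t=1$, the platform chooses $y=\epsilon$, and the efficiency tends to $3/4$ as $\epsilon\to0$.

(ii) Let $\kappa=2-\sqrt3$ and $\ell=O-(R+A)/G$. We claim that, for every venue and every $y<1$,

$$\ell\le\kappa(O+D). \tag{11}$$

At the optimal uniform ratio, $\sum GD\le0$. Multiplying (11) by $G$ and summing over the venues therefore proves the guarantee $1-\kappa=\sqrt3-1$.

If $\varphi=1$, both sides of (11) vanish. Otherwise, substitute $D=(1+t)/2-2\varphi$. The left side is convex in $\varphi$ and the right side is affine. It suffices to check the two ends of the interval $[1/2,\min\{1,(1+t)/2\}]$.

- At the upper end, $\ell=0$ and the right side is non-negative.
- At $\varphi=1/2$ with $t\le1$, we have $\ell=t/4\le\kappa(1+t)/2\le\kappa(O+D)$.
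- At $\varphi=1/2$ with $t\ge1$, (11) reads $(2t-1)/(4t)\le\kappa(1+t)/2$. This is equivalent to $2\kappa t^2-2(1-\kappa)t+1\ge0$. It holds because this quadratic has a double root at $t^*=(1+\sqrt3)/2$.

For tightness, take two venues with $(G,t)=(1,t^*)$ and $((t^*-1)/2,\,1/\epsilon)$. The second has $\varphi=1$ for all $y\ge\epsilon$. For small $\epsilon$, the total right derivative at $y=\epsilon$ is $-t^*\epsilon<0$, so the platform chooses $y=\epsilon$. The loss tends to $(2t^*-1)/(4t^*)$, while $\mathrm{OPT}=(1+t^*)/2$. Their ratio is $\kappa$.

(iii) At $y=1/8$, the platform earns $\frac78G\min\{1,\frac12+\frac t{16}\}$. At any $y$, we have $(1-y)\varphi\le1$ and $y\ge(2\varphi-1)/t$. By the AM–GM inequality and $\varphi\ge2\varphi-1\ge0$,

$$\frac{\varphi(2\varphi-1)}{t}+\frac t{16}\ge\frac12\sqrt{\varphi(2\varphi-1)}\ge\varphi-\frac12.$$

Therefore $(1-y)\varphi\le\varphi-\varphi(2\varphi-1)/t\le\frac12+\frac t{16}$, which proves the guarantee.

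For tightness, take two venues with $(G,t)=(1,4)$ and $(1,1/\epsilon)$. Their VO-specific platform revenues are $3/4$ and $1-\epsilon$. At $y=1/8$, their derivatives are $1$ and $-1$, so $\delta_U=7/8$ is optimal by concavity. It earns $\frac78\cdot\frac74$, against the VO-specific total $\frac74-\epsilon$. The ratio tends to $7/8$. ∎
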